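\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Three-phase Selective Harmonic Elimination]{Bilevel Three-Phase Selective Harmonic Elimination:\\ Solvability for Every Number of Angles\\ and Exponentially Many Solution Branches}
\author{Claude}
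\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the classical \textit{Selective Harmonic Elimination} (SHE) equations of a two-level three-phase converter, in which $N$ switching angles must produce a fundamental of amplitude $m$ and cancel the first $N-1$ harmonics in the list $5,7,11,13,\dots$ We prove that they are solvable for every $N$ and every $m\in(0,2/\sqrt3]$, and that no larger amplitude is attainable for all $N$. The solution set has at least $2^{\fl{(N-3)/4}}$ connected components that extend over this whole range, and every solution in the range follows one of at most $2^{\fl{(N+2)/4}}$ explicit switching patterns. For odd $N$, exactly one solution has all its angles below $\pi/3$; it is analytic in $m$ and solves a linear optimal control problem. Finally, in the same range of $m$, the least number of switches per half-period among all half-wave symmetric signals with these harmonics lies between $2N-5$ and $2N+1$ for two levels, and within $6L$ of $2N$ for staircase signals with $L$ equally spaced levels.
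\end{abstract}

\maketitle

\section{Introduction and motivations}\label{sec:intro}

Selective Harmonic Elimination (SHE) is the technique of placing the switches of a power converter so that its output has a given fundamental and lacks certain low harmonics. In a three-phase converter, the \textit{triplen} harmonics, whose order is divisible by $3$, cancel between the phases, so only the orders $1,5,7,11,13,\dots$ have to be controlled. Since the work of Patel and Hoft \cite{PH}, design has rested on the rule that $N$ switching angles per quarter-period control the first $N$ of these harmonics. The rule only counts equations and unknowns. It does not say that the resulting nonlinear system has a real, correctly ordered solution.

Biccari, Esteve-Yag\"ue and Oroya-Villalta \cite{BEO} single out three difficulties of this approach: one does not know which waveforms to try, for which targets they work, or whether the angles can follow the target continuously. They avoid these difficulties by a penalized optimal control problem, which reaches the target approximately and leaves the number of switches free. They then ask for the minimal number of switches, for the stability of the waveform, and for the set of reachable targets. We address these questions for three-phase SHE, which is the case treated in their simulations.

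We obtain the following results, where $m$ denotes the amplitude of the fundamental.
\begin{enumerate}
\item[1.] The two-level equations with $N$ angles are solvable for every $N$ and every $m\in(0,2/\sqrt3]$. No signal with values in $[-1,1]$ exceeds this range by more than $O(N^{-2})$.
\item[2.] They have at least $2^{\fl{(N-3)/4}}$ distinct branches of solutions, each covering the whole range. Every solution in the range follows one of at most $2^{\fl{(N+2)/4}}$ explicit patterns.
\item[3.] For odd $N$, one branch is an analytic function of $m$ with a fixed waveform, and it is the unique solution of a linear optimal control problem.
\item[4.] In the same range, giving up quarter-wave symmetry saves at most six of the $2N+1$ switches per half-period. With $L$ equally spaced levels, the least number of switches is $2N+O(L)$.
\end{enumerate}

Let us compare this with earlier work. In the \textit{single-phase} problem, all odd harmonics up to some order are prescribed. This is a moment problem of Markov type \cite{KN}, and it can be solved by Pad\'e approximation and orthogonal polynomials \cite{CCCS,KHS}. Those methods need consecutive moments, which the three-phase problem does not provide. For the latter, the family with angles below $\pi/3$ has long been used in computations \cite{TMG}, and further families were found by homotopy and by minimization \cite{Kato,ABBC}. Elimination theory gives all solutions for a given small $N$ \cite{CTMD,Yang,Shang}. Convex methods give staircase signals without fixing the number of switches \cite{BEO,BZ}, or bounds on the distortion in the single-phase case \cite{MKG}. We are not aware of an earlier proof, for general $N$, of existence, multiplicity or minimality for the three-phase equations.

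The proofs have two main ingredients. The first is a \textit{folding} of the signal, after which the harmonic conditions force $N$ sign changes. It makes the Borsuk--Ulam argument of Hobby and Rice \cite{HR} available for each pattern separately. The required test functions are built with a standard device from the theory of Nikishin systems \cite{NS}. The second ingredient is a pair of trilinear expressions in the three phases, whose zeros we count by Jensen's formula and an averaging in the manner of Cartan \cite[Chapter 1]{Hay}. Holding a phase constant over $60^\circ$, and the role of the value $2/\sqrt3$, are familiar from carrier-based modulation \cite{HKL}.

Section \ref{sec:form} formulates the problem, and Section \ref{sec:patterns} introduces the equations and the patterns. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:examples} contains examples, and Section \ref{sec:concl} lists what remains open.

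\section{Mathematical formulation of the three-phase SHE problem}\label{sec:form}

Let $L\ge2$, and let $\mathcal U_L$ consist of $L$ equally spaced levels from $-1$ to $1$. A \textit{signal} is a step function $u:\R\to\mathcal U_L$ with half-wave symmetry, $u(t+\pi)=-u(t)$, which jumps only between consecutive levels. Its jumps are called \textit{switches}, and $M(u)$ is their number in $[0,\pi)$. Values at the switches play no role. We call $u$ \textit{bilevel} if $L=2$. Only odd harmonics are present, with coefficients
\[
a_j=\frac2\pi\int_0^\pi u(t)\cos jt\,dt,\qquad b_j=\frac2\pi\int_0^\pi u(t)\sin jt\,dt .
\]

Let $\E_N=\{1,5,7,11,\dots\}$ be the set of the first $N$ positive integers coprime to $6$. Throughout, $n$ denotes the next such integer:
\[
n=3N+2\quad (N\text{ odd}),\qquad n=3N+1\quad(N\text{ even}).
\]

\begin{problem}[Three-phase SHE]\label{pb:SHE}
Given $N\ge1$ and $m>0$, find a signal $u$ such that
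\begin{equation}\label{eq:target}
b_1=m,\qquad b_j=0\quad(j\in\E_N\setminus\{1\}),\qquad a_j=0\quad(j\in\E_N).
\end{equation}
\end{problem}

Any other phase of the fundamental is obtained by translating $u$. We write $M_L(N,m)$ for the least value of $M(u)$ among the solutions. The following consequence of a classical inequality explains the range of $m$ in our results.

\begin{proposition}\label{prop:range}
If a measurable half-wave symmetric $u:\R\to[-1,1]$ satisfies \eqref{eq:target}, then
\[
m\le\frac{2}{\sqrt3\,\cos\frac{\pi}{n+1}} .
\]
\end{proposition}

\begin{proof}
The function $u(t+\pi/6)+u(t-\pi/6)$ is at most $2$, and equals $\sqrt3\,m\sin t$ plus harmonics of order at least $n$. Integrate it against Fej\'er's nonnegative trigonometric polynomial of degree $n-1$ of the form $1+2\cos\frac{\pi}{n+1}\sin t+\cdots$.
\end{proof}

\section{The SHE equations and their switching patterns}\label{sec:patterns}

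A half-wave symmetric function is \textit{quarter-wave symmetric} if it is also odd. It is then determined by its restriction to $(0,\pi/2)$, and all $a_j$ vanish. The switches of such a signal in $(0,\pi/2)$ are its \textit{switching angles}.

For $0<\alpha_1<\dots<\alpha_N<\pi/2$, let $u_\alpha$ be the bilevel quarter-wave symmetric signal with these angles which equals $1$ near $\pi/2$. It has $M(u_\alpha)=2N+1$. For $u=u_\alpha$, the conditions \eqref{eq:target} become the classical system.

\begin{problem}[SHE equations]\label{pb:PH}
Find $0<\alpha_1<\dots<\alpha_N<\pi/2$ such that
\begin{equation}\label{eq:PH}
(-1)^N+2\sum_{i=1}^N(-1)^{N-i}\cos(j\alpha_i)=
\begin{cases}\pi m/4,& j=1,\\ 0,& j\in\E_N\setminus\{1\}.\end{cases}
\end{equation}
\end{problem}

\begin{definition}[Full branch]
Let $\mathcal R_N$ be the set of pairs $(m,\alpha)$ such that $0<m\le2/\sqrt3$ and $\alpha$ solves Problem \ref{pb:PH}. A \emph{full branch} is a connected component of $\mathcal R_N$ on which $m$ takes every value in $(0,2/\sqrt3]$.
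\end{definition}

In the variables $\cos\alpha_i$, the set $\mathcal R_N$ is semialgebraic. It therefore has finitely many components, and they are path-connected.

We distinguish solutions as follows. Let
\[
\Delta=\{\tau\in\R^N:\ 0\le\tau_1\le\dots\le\tau_N\le\pi/3\},\qquad \tau_0=0,\quad\tau_{N+1}=\pi/3,
\]
and let $U_\tau=(-1)^{N-i}$ on $(\tau_i,\tau_{i+1})$. The intervals
\[
I_l=(\tau_{N-2l+1},\tau_{N-2l+2}),\qquad 1\le l\le\fl{N/2},
\]
on which $U_\tau=-1$, are called \textit{notches}. They are numbered from right to left. Given a set $S$ of indices $l$, put $J=(\pi/6,\pi/3)\cap\bigcup_{l\in S}I_l$, and define a bilevel quarter-wave symmetric signal by
\begin{equation}\label{eq:utS}
u_{\tau,S}=\begin{cases}
U_\tau&\text{on }(0,\pi/3)\setminus J,\\
-1&\text{on }2\pi/3-J,\\
1&\text{elsewhere in }(0,\pi/2).
\end{cases}
\end{equation}
Thus the notches listed in $S$, as far as they lie beyond $\pi/6$, are replaced by their mirror images about $\pi/3$.

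\begin{definition}[Pattern]\label{def:pattern}
We say that $\alpha$ has \emph{pattern} $S$ if $u_\alpha=u_{\tau,S}$ for some $\tau$ in the interior of $\Delta$ such that $\overline{I_l}\subset(\pi/6,\pi/3)$ for all $l\in S$.
\end{definition}

Here $\tau$ is the increasing rearrangement of the numbers $\min(\alpha_i,2\pi/3-\alpha_i)$, so $\alpha$ has at most one pattern. The vectors $\alpha$ with a given pattern form an open set. The pattern is empty exactly when $\alpha_N<\pi/3$.

\section{Solvability, multiplicity and minimal switching}\label{sec:main}

\subsection{The solutions of the SHE equations}

We write $[k]=\{1,\dots,k\}$, with $[k]=\emptyset$ for $k\le0$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $N\ge1$.
\begin{enumerate}
\item[(i)] For every $S\subset\big[\fl{(N-3)/4}\big]$ there is a full branch consisting of solutions with pattern $S$. In particular, Problem \ref{pb:PH} is solvable for every $m\in(0,2/\sqrt3]$, and there are at least $2^{\fl{(N-3)/4}}$ full branches.
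\item[(ii)] For $m\in(0,2/\sqrt3]$, every solution of Problem \ref{pb:PH} has a pattern $S\subset\big[\fl{(N+2)/4}\big]$. The pattern is constant on each component of $\mathcal R_N$.
\item[(iii)] If $N$ is odd and $m=2/3$, every pattern allowed by {\rm(ii)} occurs.
\end{enumerate}
\end{theorem}

So the number of patterns that occur is determined up to a factor $4$, and up to a factor $2$ for odd $N$. For the empty pattern we can say more.

\begin{theorem}\label{th:policy}
Let $N$ be odd. For each $m\in(0,2/\sqrt3]$, Problem \ref{pb:PH} has exactly one solution $\alpha(m)$ with $\alpha_N<\pi/3$, and $m\mapsto\alpha(m)$ is real-analytic. Moreover, $u_{\alpha(m)}$ is the unique minimizer of $\int_0^\pi u\,dt$ among the measurable quarter-wave symmetric functions $u:\R\to[-1,1]$ that satisfy \eqref{eq:target} and equal $1$ on $(\pi/3,2\pi/3)$.
\end{theorem}

The cost in Theorem \ref{th:policy} is the linear penalization used for two levels in \cite{BEO}. Once the target is imposed exactly and the signal is held at $1$ around its peak, this cost selects a signal with exactly $N$ angles.

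\subsection{The minimal number of switches}

A count of parameters does not exclude that special signals meet \eqref{eq:target} with far fewer switches. The next theorem does.

\begin{theorem}\label{th:min}
Let $N\ge1$ and $0<m\le2/\sqrt3$.
\begin{enumerate}
\item[(i)] A bilevel quarter-wave symmetric solution of Problem \ref{pb:SHE} has at least $N-1$ switching angles, and at least $N$ if it equals $1$ near $\pi/2$.
\item[(ii)] $2N-5\le M_2(N,m)\le2N+1$.
\item[(iii)] $|M_L(N,m)-2N|\le6L$ for every $L\ge2$.
\end{enumerate}
\end{theorem}

In (i), $N-1$ cannot be replaced by $N$ in general; see Section \ref{sec:examples}.

\section{Proofs of Theorems \ref{th:main}, \ref{th:policy} and \ref{th:min}}\label{sec:proofs}

Subsection \ref{sec:fold} introduces the folding, and Subsection \ref{sec:degree} contains a degree argument. Together they produce a solution of the form $u_{\tau,S}$ for any $S$. For these solutions to be distinct, enough notches must lie beyond $\pi/6$. This is proved in Subsections \ref{sec:jensen} and \ref{sec:count}, along with the lower bounds on $M_L(N,m)$. The last three subsections complete the proofs.

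\subsection{Folding and sign changes}\label{sec:fold}

Put $K=\fl{(N-1)/2}$ and $K'=\fl{N/2}$, so that $K+K'=N-1$ and $K'\le K+1$. The space $V_N=\operatorname{span}\{\sin jt:j\in\E_N\}$ consists of the functions
\[
f(t)=\sum_{k=-K'}^{K}c_k\sin(6k+1)t .
\]
We use the variable $s=\cos^23t$, which maps $(0,\pi/6)$ bijectively onto $(0,1)$. Finite sums $\sum_{k\in\Z} c_k\sin(6k+1)t$ correspond bijectively to pairs of polynomials $(A,B)$ through
\begin{equation}\label{eq:AB}
f(t)=A(s)\sin t+B(s)\sin6t\cos t,\qquad A(s)=\sum c_k\cos6kt,\quad B(s)\sin 6t=\sum c_k\sin6kt .
\end{equation}
For $f\in V_N$, define $Tf$ on $(0,\pi/3)$ by
\[
Tf(t)=f(t),\qquad Tf(\pi/3-t)=\frac{\sqrt3\,A(s)}{2\cos t}\qquad(0<t<\pi/6).
\]

Let $u$ be a bounded quarter-wave symmetric function. For $0<t<\pi/6$ write
\[
x_0=u(t),\qquad x_\pm=u(\pi/3\pm t),\qquad \lambda=\tfrac12(1+\sqrt3\tan t)\in(0,1),
\]
and define the \textit{error} $e$ of $u$ on $(0,\pi/3)$ by
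\begin{equation}\label{eq:e}
e(t)=x_0-\lambda x_-+(1-\lambda)x_+,\qquad e(\pi/3-t)=x_-+x_+-\sqrt3\,m\cos t .
\end{equation}
Since $\sum c_k\cos(6k+1)t=A(s)/\cos t-f(t)\tan t$, the addition formula gives
\[
f(\pi/3\pm t)=\frac{\sqrt3}{2}\Big(\frac{A(s)}{\cos t}-f(t)\tan t\Big)\pm\frac12f(t).
\]
We split $(0,\pi/2)$ into three intervals of length $\pi/6$ and note that the error of $m\sin t$ is zero. This yields
\begin{equation}\label{eq:fold}
\int_0^{\pi/2}(u-m\sin t)f\,dt=\int_0^{\pi/3}e\;Tf\,dt\qquad(f\in V_N).
\end{equation}
Hence $u$ satisfies \eqref{eq:target} if and only if the right-hand side vanishes for all $f\in V_N$.

If $u$ is a bilevel signal, its \textit{folding} is the step function
\[
U(t)=x_0,\qquad U(\pi/3-t)=\min(x_-,x_+)\qquad(0<t<\pi/6).
\]
The folding of $u_{\tau,S}$ is $U_\tau$, whatever $S$ is. For $0<m\le2/\sqrt3$ we have
\begin{equation}\label{eq:sign}
eU\ge0\quad\text{on }(0,\pi/3),
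\end{equation}
because $|\lambda x_--(1-\lambda)x_+|\le1$ and $0<\sqrt3\,m\cos t<2$.

\begin{lemma}\label{lem:test}
Let $U:(0,\pi/3)\to\{-1,1\}$ be a step function with at most $N-1$ switches, or with fewer than $K$ switches in $(0,\pi/6)$. Then there is $f\in V_N$ such that
\begin{equation}\label{eq:H}
U\,Tf\ge0\ \text{ a.e. on }(0,\pi/3),\qquad U\,Tf>0\ \text{ a.e. on }(0,\pi/6).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: a Stieltjes function.} The map $t\mapsto s$ identifies the strip $|\re t|<\pi/6$, modulo $t\mapsto-t$, with $\mathbb C\setminus(-\infty,0]$. So $\chi(s)=\tan t/\sin6t$ is holomorphic there. It is $O(|s|^{-1/2})$ at $0$ and $O(|s|^{-1})$ at infinity. The point $t=\pi/6+iy$, $y>0$, corresponds to $s=-\xi-i0$ with $\xi=\sinh^23y$, and there
\[
\im\chi=\frac{\re\tan t}{\sinh6y}=\frac{\sqrt3}{(1+2\cosh2y)\sinh6y}.
\]
Cauchy's formula therefore gives
\begin{equation}\label{eq:stieltjes}
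\chi(s)=\int_0^\infty\frac{d\nu(\xi)}{s+\xi},\qquad d\nu=\frac{3\sqrt3}{\pi}\,\frac{dy}{1+2\cosh2y},
\end{equation}
where $\nu$ is a finite positive measure.

\textit{Step 2: a criterion for $f\in V_N$.} Formula \eqref{eq:AB} reads $f=F(s)\sin6t\cos t$ with $F=A\chi+B$. We claim that $f\in V_N$ whenever
\begin{equation}\label{eq:crit}
\deg A\le K'\quad\text{and}\quad F(s)=o(s^K)\ \text{ as }s\to+\infty .
\end{equation}
Indeed, then $f(iy)=o(e^{(6K+7)y})$, so $c_k=0$ unless $-K-1\le k\le K$. This suffices if $K'=K+1$. If $K'=K$, the bound on $\deg A$ gives $c_{-K-1}=-c_{K+1}=0$.

\textit{Step 3: the construction.} Let $U$ have $r_1$ switches in $(0,\pi/6)$ and $r_2$ switches in $[\pi/6,\pi/3)$. Let $\omega$ and $\Omega$ be polynomials of degrees $r_1$ and $r_2$ which vanish at the corresponding values of $s$, with signs chosen so that
\[
\omega(s)\,U(t)>0,\qquad\Omega(s)\,U(\pi/3-t)>0\qquad\text{for a.e. }t\in(0,\pi/6).
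\]
A switch at $\pi/6$ gives a simple zero of $\Omega$ at $s=0$. With or without such a switch, both polynomials have the sign of $U(\pi/6-0)$ on $(-\infty,0)$.

If $r_1<K$, take $A=0$ and $B=\omega$. Otherwise put $d=r_1-K\ge0$. Now $r_1+r_2\le N-1$, so $r_2+d\le K'$ and $r_2-r_1\le1-2d$. Hence the positive measure
\[
d\tilde\nu(\xi)=\frac{\Omega(-\xi)}{\omega(-\xi)}\,d\nu(\xi)
\]
satisfies $\int(1+\xi)^{2d-1}d\tilde\nu<\infty$. There is thus a monic polynomial $p$ of degree $d$ with $\int p(-\xi)\xi^i\,d\tilde\nu=0$ for $0\le i<d$. By orthogonality, $p(-\xi)$ changes sign $d$ times on $\xi>0$, so $p>0$ on $[0,\infty)$. Set $A=\Omega p$, which has degree at most $K'$, and for $s>0$ set
\begin{equation}\label{eq:F}
F(s)=\omega(s)\int\frac{p(-\xi)}{s+\xi}\,d\tilde\nu(\xi)=\frac{\omega(s)}{p(s)}\int\frac{p(-\xi)^2}{s+\xi}\,d\tilde\nu(\xi).
\end{equation}
The two expressions agree because $(p(s)-p(-\xi))/(s+\xi)$ is a polynomial of degree less than $d$ in $\xi$. By \eqref{eq:stieltjes},
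\[
B(s):=F(s)-A(s)\chi(s)=\int\frac{A(-\xi)\omega(s)-A(s)\omega(-\xi)}{s+\xi}\,\frac{d\nu(\xi)}{\omega(-\xi)} .
\]
The first fraction is a polynomial in $(s,\xi)$ of degree at most $r_1$ in $\xi$, so $B$ is a polynomial. The last integral in \eqref{eq:F} tends to $0$ as $s\to+\infty$, so \eqref{eq:crit} holds. On $(0,1)$, $F$ has the sign of $\omega$ and $A$ has the sign of $\Omega$. This is \eqref{eq:H}.
\end{proof}

\begin{proposition}\label{prop:fold}
Let $0<m\le2/\sqrt3$. The folding of a bilevel quarter-wave symmetric solution of Problem \ref{pb:SHE} has at least $N$ switches, and at least $K$ of them lie in $(0,\pi/6)$.
\end{proposition}

\begin{proof}
Otherwise, Lemma \ref{lem:test}, \eqref{eq:fold} and \eqref{eq:sign} force $e=0$ a.e.\ on $(0,\pi/6)$. By \eqref{eq:e}, this means $x_0=x_-=-x_+$, so $e<0$ on $(\pi/6,\pi/3)$. But $f=\sin t$ has $Tf>0$, and then $\int e\,Tf<0$, a contradiction.
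\end{proof}

\begin{proof}[Proof of Theorem \ref{th:min}{\rm(i)} and Theorem \ref{th:main}{\rm(ii)}]
A switch of $U$ at $\tau<\pi/6$ is a switch of $u$. A switch at $\tau>\pi/6$ comes from a switch of $u$ at $\tau$ or at $2\pi/3-\tau$. If $u=1$ near $\pi/2$, then $U=u$ near $\pi/6$, so a switch of $U$ at $\pi/6$ is also a switch of $u$. Theorem \ref{th:min}(i) now follows from Proposition \ref{prop:fold}.

Let $u=u_\alpha$ be a solution. Then the above correspondence must be a bijection between the switches of $U$ and the $N$ angles. Hence $\pi/3$ is not an angle, $x_-$ and $x_+$ never switch at the same $t$, and each of their switches changes $\min(x_-,x_+)$. So the state $x_-=x_+=-1$ can be neither entered nor left. Since $x_+=1$ near $t=\pi/6$, this state never occurs. Near $t=0$ we have $x_-=x_+$, so both equal $1$.

It follows that $U=U_\tau$ for some interior point $\tau$ of $\Delta$. On each maximal interval where $\min(x_-,x_+)=-1$, one of $x_-,x_+$ is identically $-1$ and the other is identically $1$. Those on which $x_+=-1$ stay away from $t=\pi/6$. Thus $\alpha$ has a pattern $S$. At most $N-K=\fl{N/2}+1$ of the $\tau_i$ exceed $\pi/6$, which gives $S\subset[\fl{(N+2)/4}]$. Finally, the patterns partition $\mathcal R_N$ into relatively open sets, so the pattern is constant on components.
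\end{proof}

\subsection{A degree argument}\label{sec:degree}

We identify the dual space $V_N^*$ with $\R^N$.

\begin{lemma}\label{lem:degree}
Let $T:V_N\to L^\infty(0,\pi/3)$ be any linear map such that \eqref{eq:H} can be achieved for every $U$ with at most $N-1$ switches. Let $\tau\mapsto e_\tau$ be continuous from $\Delta$ to $L^1(0,\pi/3)$, with $e_\tau U_\tau\ge0$. Define $\Psi:\Delta\to V_N^*$ by $\Psi(\tau)f=\int e_\tau\,Tf$. If $\Psi\ne0$ on $\partial\Delta$, then the Brouwer degree $\deg(\Psi,\Delta,0)$ is nonzero.
\end{lemma}

\begin{proof}
For $\tau\in\partial\Delta$, the function $U_\tau$ has at most $N-1$ switches. By \eqref{eq:H}, the homotopy $(1-\eta)e_\tau+\eta U_\tau$, $0<\eta\le1$, creates no zero on $\partial\Delta$. So we may assume $e_\tau=U_\tau$.

As in \cite{HR}, consider the sphere $\{w\in\R^{N+1}:\sum|w_i|=\pi/3\}$. To $w$ we associate the function $U$ that takes the values $\sgn w_i$ on consecutive intervals of lengths $|w_i|$, and then the functional $f\mapsto\int U\,Tf$. This map is continuous and odd. By \eqref{eq:H}, it can vanish only in the relative interiors of the two opposite facets on which the signs alternate. One of these facets is a copy of $\Delta$, on which the map is $\Psi$.

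If the degree were zero, Hopf's extension theorem would allow us to change the map inside this facet so that it has no zero there. After the corresponding change on the opposite facet, we would have an odd continuous map from an $N$-sphere to $\R^N\setminus\{0\}$. This contradicts the Borsuk--Ulam theorem.
\end{proof}

\subsection{An inequality for the three phases}\label{sec:jensen}

In this subsection, $u$ is any solution of Problem \ref{pb:SHE}, with any $L\ge2$ and $m>0$. Quarter-wave symmetry is not assumed. Put
\[
M=M(u),\qquad\kappa=\frac{\pi(L-1)}2,\qquad\mu=\kappa m,\qquad\beta=\sqrt3\,\mu .
\]
We write $\av{F}_y=\frac1{2\pi}\int_0^{2\pi}F(t+iy)\,dt$ and $\av F=\av F_0$.

In one period, $u$ has $M$ upward switches $\zeta_1,\dots,\zeta_M$, and its downward switches are at $\zeta_l+\pi$. Each jump has size $\pi/\kappa$. Computing the complex Fourier coefficients $\hat u(j)$ from the jumps, we get
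\[
R(z):=\prod_{l=1}^M\frac{1+ze^{-i\zeta_l}}{1-ze^{-i\zeta_l}}=\exp\Big(2i\kappa\sum_{j\ge1}\hat u(j)z^j\Big),\qquad|z|<1 .
\]
By \eqref{eq:target},
\begin{equation}\label{eq:gap}
R(z)e^{-\mu z}=\exp(\text{a polynomial in }z^3)\,\big(1+O(z^n)\big)\qquad(z\to0).
\end{equation}
Define the entire functions
\[
P(t)=e^{-\frac\mu2\cos t}\prod_{l}\cos\frac{t-\zeta_l}2,\qquad Q(t)=e^{\frac\mu2\cos t}\prod_{l}\sin\frac{t-\zeta_l}2,\qquad\theta(t)=\mu\sin t,
\]
and put $h=e^{-i\theta}P/Q$. With $z=e^{it}$ we have $i^Mh=R(z)e^{-\mu z}$. The functions $P$ and $Q$ have no common zero, so on $\R$ we may write $P=\varrho\sin\varphi$ and $Q=\varrho\cos\varphi$, with $\varrho>0$ and $\varphi$ smooth.

A subscript $k\in\{0,1,2\}$, read modulo $3$, means evaluation at $t+2\pi k/3$. Thus $\theta_0+\theta_1+\theta_2=0$. Let
\[
\sigma_k=\sin(\theta_{k+1}-\theta_{k+2})=\sin\big(\beta\cos(t+2\pi k/3)\big),
\]
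and consider the entire functions
\begin{equation}\label{eq:G}
G=\sum_k\sigma_kP_kQ_{k+1}Q_{k+2},\qquad G^*=\sum_k\sigma_kQ_kP_{k+1}P_{k+2},\qquad G_\gamma=G^*\cos\gamma+G\sin\gamma .
\end{equation}
They are real on $\R$, and are multiplied by $(-1)^M$ under $t\mapsto t+2\pi$. On $\R$ we set
\[
Z=\frac{G^*+iG}{\varrho_0\varrho_1\varrho_2},\qquad\Phi_k=\varphi_{k+1}+\varphi_{k+2}-\varphi_k .
\]
The point of these definitions is that \eqref{eq:gap} makes $G$ and $G^*$ small away from the real axis, while the next lemma prevents them from being small together on it.

\begin{lemma}\label{lem:triangle}
At a real point where $\sigma_k\le0\le\sigma_{k+1},\sigma_{k+2}$, we have
\begin{equation}\label{eq:re}
\re\big(e^{-i\Phi_k}Z\big)\ge\tfrac29\,|\sigma_0\sigma_1\sigma_2|\sin^22\varphi_k .
\end{equation}
For the opposite signs, the same holds with $-Z$ in place of $Z$. At every real point,
\begin{equation}\label{eq:abs}
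|Z|\ge\tfrac29\,|\sigma_0\sigma_1\sigma_2|\sin^22\varphi_0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $k=0$. Expanding the sines and cosines in exponentials gives
\[
Z=\frac14\sum_{\varepsilon}(\varepsilon_0\sigma_0+\varepsilon_1\sigma_1+\varepsilon_2\sigma_2)\,e^{i(\varepsilon_0\varphi_0+\varepsilon_1\varphi_1+\varepsilon_2\varphi_2)},
\]
where $\varepsilon$ runs over the four sign vectors with $\varepsilon_0\varepsilon_1\varepsilon_2=-1$. The four coefficients add up to zero. With $\ell_j=|\sigma_j|$ and $p=(\ell_0+\ell_1+\ell_2)/2$, we obtain
\[
\re\big(e^{-i\Phi_0}Z\big)=(p-\ell_2)\sin^2(\varphi_0-\varphi_1)+(p-\ell_1)\sin^2(\varphi_0-\varphi_2)+(p-\ell_0)\sin^2(\varphi_1+\varphi_2).
\]
The $\ell_j$ are the sides of the triangle with vertices $\frac12e^{2i\theta_j}$, so $p\ge\ell_j$, and we may assume $\ell_0\ell_1\ell_2\neq0$. This triangle has circumradius $R_c=1/2$, inradius $r_c\le1/4$ and area $\ell_0\ell_1\ell_2/2$. Its three exradii, which are the area divided by $p-\ell_j$, add up to $4R_c+r_c$. Hence
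\[
\sum_j\frac1{p-\ell_j}\le\frac{9}{2\ell_0\ell_1\ell_2}.
\]
The arguments of the three sines add up to $2\varphi_0$, so the moduli of these sines add up to at least $|\sin2\varphi_0|$. Now \eqref{eq:re} follows from the Cauchy--Schwarz inequality.

Changing the signs of all $\sigma_j$ changes the sign of $Z$. Replacing one pair $(\sigma_j,\varphi_j)$ by $(-\sigma_j,-\varphi_j)$ in the formula for $Z$ replaces $Z$ by $-\overline Z$. Such replacements lead to the signs in \eqref{eq:re} with $k=0$, and they change neither side of \eqref{eq:abs}.
\end{proof}

Let $\mathcal N_\gamma$ be the number of zeros of $G_\gamma$ in $[0,2\pi)$. By \eqref{eq:abs}, it is finite for all but at most one $\gamma\in[0,\pi)$. Put
\[
\mathcal N=\frac1\pi\int_0^\pi\mathcal N_\gamma\,d\gamma,\qquad\Lambda(\beta)=\big\langle\log|\sin(\beta\cos t)|\big\rangle .
\]

\begin{proposition}\label{prop:jensen}
For every $y>0$,
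\begin{equation}\label{eq:key}
\Big(n-\frac{3M}2+\frac{\mathcal N}2\Big)y\le\log\frac{27}2+2\log\cosh\kappa-3\Lambda(\beta)+2\mu\sinh y .
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1: the upper bound.} Let $D\in\mathbb C^6$ have the components
\[
D_k=Q_0Q_1Q_2\,(h_{k+1}-h_{k+2}),\qquad D_k^*=P_0P_1P_2\,(h_{k+1}^{-1}-h_{k+2}^{-1}).
\]
The exponential factors cancel in $Q_0Q_1Q_2$ and in $P_0P_1P_2$. Therefore $e^{3iMt/2}D$ is an entire function of $z=e^{it}$. By \eqref{eq:gap}, it vanishes to order at least $n$ at $z=0$. Since $\log\|z^{-n}e^{3iMt/2}D\|$ is subharmonic in $z$,
\[
\av{\log\|D\|}_y\le\Big(\frac{3M}2-n\Big)y+\av{\log\|D\|}.
\]
On $\R$ we have $|D_k|\le\varrho_0\varrho_1\varrho_2|\cos\varphi_k|$ and $|D_k^*|\le\varrho_0\varrho_1\varrho_2|\sin\varphi_k|$, so $\|D\|\le\sqrt3\,\varrho_0\varrho_1\varrho_2$.

From $2i\sigma_ke^{i\theta_k}=e^{-2i\theta_{k+2}}-e^{-2i\theta_{k+1}}$ and the conjugate identity, we get
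\[
G=\frac1{2i}\sum_ke^{-2i\theta_k}D_k,\qquad G^*=-\frac1{2i}\sum_ke^{2i\theta_k}D_k^* .
\]
On the line $\im t=y$ we have $|\im\theta_k|\le\mu\sinh y$, and hence $|G_\gamma|\le\frac{\sqrt3}2e^{2\mu\sinh y}\|D\|$. Altogether,
\begin{equation}\label{eq:up}
\av{\log|G_\gamma|}_y\le\log\frac32+2\mu\sinh y+\Big(\frac{3M}2-n\Big)y+\av{\log\varrho_0\varrho_1\varrho_2}.
\end{equation}

\textit{Step 2: the lower bound.} Apply Jensen's formula in an annulus to $G_\gamma^2$, viewed as a function of $z$. It shows that $y\mapsto\av{\log|G_\gamma|}_y$ is convex, and that its slope jumps by at least $\mathcal N_\gamma$ at $y=0$. This function is also even, because $G_\gamma$ is real on $\R$. So
\begin{equation}\label{eq:low}
\av{\log|G_\gamma|}_y\ge\av{\log|G_\gamma|}+\tfrac12\mathcal N_\gamma\,y .
\end{equation}
For real $t$, the mean of $\log|G_\gamma(t)|$ over $\gamma\in(0,\pi)$ is $\log(\varrho_0\varrho_1\varrho_2|Z|/2)$. Averaging \eqref{eq:up} and \eqref{eq:low} over $\gamma$, we bound the left-hand side of \eqref{eq:key} by
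\[
\log3+2\mu\sinh y-\av{\log|Z|}.
\]

\textit{Step 3: the mean of $\log|Z|$.} On $\R$ we have $1/|\sin2\varphi|=\cosh\log|h|$. Also $\log|h|$ is the real part of $2i\kappa\sum_{j\ge3}\hat u(j)e^{ijt}$, so Parseval's identity gives $\av{(\log|h|)^2}\le\kappa^2\av{u^2}\le\kappa^2$. The function $x\mapsto\log\cosh\sqrt x$ is increasing and concave, so $-\av{\log|\sin2\varphi|}\le\log\cosh\kappa$. By \eqref{eq:abs},
\[
-\av{\log|Z|}\le\log\frac92-3\Lambda(\beta)+2\log\cosh\kappa .\qedhere
\]
\end{proof}

\subsection{The number and location of the switches}\label{sec:count}

We first show that
\begin{equation}\label{eq:Lambda}
\Lambda(\beta)\ge-1.43-\log(\pi/\beta)\quad(0<\beta\le\pi),\qquad\Lambda(\beta)\ge-1.53\quad(\beta\ge\pi).
\end{equation}
For $\beta\le\pi$, the inequality $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$ gives
\[
|\sin(\beta\cos t)|\ge\frac{\beta|\cos t|\sin^2t}{1+|\cos t|}.
\]
Hence $\Lambda(\beta)\ge\log\beta-3\log2-\log(1+2/\pi)$, which implies the first bound. For $\beta\ge\pi$, the Fourier series of $\log|\sin x|$ gives $\Lambda(\beta)=-\log2-\sum_{k\ge1}J_0(2k\beta)/k$, with $J_0$ the Bessel function. Since $|J_0(x)|\le\sqrt{2/(\pi x)}$, this is at least $-\log2-\pi^{-1}\sum k^{-3/2}>-1.53$.

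Now let $L=2$ and $0<m\le2/\sqrt3$, so that $\kappa=\pi/2$ and $\beta\le\pi$. Take $y=\log6+\log(\pi/\beta)$. Then $2\mu\sinh y\le\mu e^y=6\pi/\sqrt3<10.89$, and the right-hand side of \eqref{eq:key} is at most
\[
2.61+1.84+4.29+10.89+3\log(\pi/\beta)=19.63+3\log(\pi/\beta).
\]
As $11\log6>19.70$, we conclude that
\begin{equation}\label{eq:eleven}
n-\frac{3M}2+\frac{\mathcal N}2<11\qquad(L=2,\ 0<m\le2/\sqrt3).
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:min}{\rm(ii), (iii)}]
For $L=2$, \eqref{eq:eleven} and $n\ge3N+1$ give $M>2N-7$. A bilevel half-wave symmetric signal has odd $M$, so $M\ge2N-5$.

For general $L$ we use $\log\cosh\kappa\le\kappa$. If $\beta\ge\pi$, take $y=1$. The right-hand side of \eqref{eq:key} is then at most $7.2+5\kappa\le8L$. If $\beta\le\pi$, take $y=1+\log(\pi/\beta)$. It is then at most $11.84+2\kappa+3\log(\pi/\beta)\le8Ly$. In both cases $n-3M/2\le8L$, and so $M>2N-6L$.
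\end{proof}

The term $\mathcal N$ in \eqref{eq:eleven} tells us where the switches are.

\begin{proposition}\label{prop:location}
Let $0<m\le2/\sqrt3$. Every bilevel solution of Problem \ref{pb:SHE} has more than $(n-17)/3$ switches in $(\pi/6,5\pi/6)$. If it is quarter-wave symmetric, it has at least $\fl{(N-3)/2}$ switching angles in $(\pi/6,\pi/2)$.
\end{proposition}

\begin{proof}
The real zeros of $P$ and $Q$ are the downward and upward switches. They are simple and they alternate. So $\varphi$ meets $\frac\pi2\Z$ exactly at the switches, transversally, and always in the same direction. Since $M$ is odd, $(P,Q)(t+\pi)=(-Q,P)(t)$. Hence $\varphi(t+\pi)-\varphi(t)$ is constant, and equals $\epsilon M\pi/2$ with $\epsilon=\pm1$. Define $X$ by
\[
\varphi(5\pi/6)-\varphi(\pi/6)=\epsilon X\frac\pi2,\qquad\text{so that}\qquad\varphi(\pi/6)-\varphi(-\pi/6)=\epsilon(M-X)\frac\pi2 .
\]
There are at least $X-1$ switches in $(\pi/6,5\pi/6)$.

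Let $t$ run over one of the six intervals $|t-l\pi/3|<\pi/6$, $l=0,\dots,5$. Modulo $\pi$, one of the three points $t+2\pi k/3$ runs over $(-\pi/6,\pi/6)$; fix this $k$. The other two run over $(\pi/6,\pi/2)$ and $(\pi/2,5\pi/6)$. So the increment of $\Phi_k$ over the interval has modulus $|M-2X|\pi/2$.

As $\beta\le\pi$, each $\sigma_j$ has the sign of $\cos(t+2\pi j/3)$ or vanishes. On our interval these signs are constant, and that of $\sigma_k$ is opposite to the other two. By Lemma \ref{lem:triangle}, $\re(e^{-i\Phi_k}Z)$ has constant sign there, with finitely many zeros. At a point where $\Phi_k=\gamma+j\pi$, we have
\[
G_\gamma=(-1)^j\varrho_0\varrho_1\varrho_2\,\re\big(e^{-i\Phi_k}Z\big).
\]
Consider the values in $\gamma+\pi\Z$ between the initial and final values of $\Phi_k$. Their number has mean $|M-2X|/2$ over $\gamma\in(0,\pi)$. For almost every $\gamma$, the function $G_\gamma$ has strictly alternating signs at the points where these values are first reached. Adding over the six intervals, we obtain
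\[
\mathcal N\ge6\Big(\frac{M-2X}2-1\Big).
\]
When this is inserted in \eqref{eq:eleven}, $M$ cancels, and we get $X>(n-14)/3$. This proves the first claim. In the quarter-wave symmetric case there are more than $(n-17)/6$ angles in $(\pi/6,\pi/2)$. The least integer above this number is $\fl{(N-3)/2}$, for both parities of $N$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} - existence and multiplicity}

Fix $S\subset[\fl{N/2}]$ and $0<m_0<2/\sqrt3$. For $m\in[m_0,2/\sqrt3]$ and $\tau\in\Delta$, let $e_{m,\tau}$ be the error of $u_{\tau,S}$, and put $\Psi_m(\tau)f=\int e_{m,\tau}\,Tf$. The error depends continuously on $(m,\tau)$ in $L^1$, and $e_{m,\tau}U_\tau\ge0$ by \eqref{eq:sign}. By \eqref{eq:fold}, $\Psi_m(\tau)=0$ exactly when $u_{\tau,S}$ solves Problem \ref{pb:SHE}.

By Proposition \ref{prop:fold}, $\Psi_m$ has no zero on $\partial\Delta$. By Lemmas \ref{lem:test} and \ref{lem:degree}, its degree is nonzero. Under these two conditions, the continuation theorem of Leray and Schauder \cite{LS} provides a connected set of zeros $(m,\tau)$ on which $m$ takes every value in $[m_0,2/\sqrt3]$.

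At any zero, $\tau$ is interior to $\Delta$. By \eqref{eq:utS}, the number of angles of $u_{\tau,S}$ in $(\pi/6,\pi/2)$ equals the number of $\tau_i>\pi/6$. By Proposition \ref{prop:location}, this number is at least $\fl{(N-3)/2}$. Therefore
\[
\overline{I_l}\subset(\pi/6,\pi/3)\qquad\text{for all }l\le\fl{(N-3)/4}.
\]
If $S\subset[\fl{(N-3)/4}]$, it follows that $u_{\tau,S}=u_\alpha$, where $\alpha$ has pattern $S$ and depends continuously on $\tau$. So some component of $\mathcal R_N$ has pattern $S$ and covers $[m_0,2/\sqrt3]$. There are finitely many components, so one of them does this for arbitrarily small $m_0$. It is a full branch, and (i) is proved.

For (iii), let $N=2K+1$ and $m=2/3$. It suffices to show that the folding of any solution has at least $K+1$ switches in $(\pi/6,\pi/3)$. The preceding argument then applies to all $l\le\fl{(K+1)/2}=\fl{(N+2)/4}$. For $\deg A\le K$, the function $f=A(s)\sin t$ belongs to $V_N$, and \eqref{eq:fold} gives $\int_0^{\pi/6}A(s)\,W\,dt=0$, where
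\[
W=\Big(x_0+\frac{x_+-x_-}2\Big)\sin t+\frac{\sqrt3}2(x_-+x_+)\cos t-1 .
\]
If $x_-=x_+=1$, then $W\ge2\cos(t+\pi/6)-1>0$. Otherwise $W\le2\sin t-1<0$. So $W$ has the sign of $U(\pi/3-t)$. Being orthogonal to all polynomials in $s$ of degree at most $K$, it changes sign at least $K+1$ times. \qed

\subsection{Proof of Theorem \ref{th:policy} - uniqueness and analyticity}

We need a Chebyshev property on $[0,\pi/3]$. Its proof adapts the classical Sturm--Liouville iteration of Rolle's theorem to a nonlocal boundary condition.

\begin{lemma}\label{lem:cheb}
Let $N=2K+1$, $f\in V_N\setminus\{0\}$ and $c\in\R$. Then $f-c$ has at most $N$ distinct zeros in $[0,\pi/3]$. If it has exactly $N$, it changes sign at those in $(0,\pi/3)$.
\end{lemma}

\begin{proof}
Consider the space of functions $g=\sum_{|k|\le K}d_k\cos(6k+1)t$. It is stable under $g\mapsto g''$, and its elements satisfy
\[
g'(0)=0,\qquad g(\pi/3)=\tfrac12g(0).
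\]
Assume first that $d_K\ne0$ and $g^{(2j)}(0)\ne0$ for all $j\ge0$. Such $g$ are dense. Let $\#g$ be the number of zeros in $(0,\pi/3)$, with multiplicity. Both $\#g$ and $\#g''$ are even, since the values at the endpoints have the same sign. Rolle's theorem and $g'(0)=0$ give $\#g''\ge\#g-1$, and hence $\#g''\ge\#g$.

We iterate this. The functions $(-1)^j(6K+1)^{-2j}g^{(2j)}$ converge in $C^1$ to $d_K\cos(6K+1)t$, which has exactly $2K$ zeros in $[0,\pi/3]$, all simple and interior. So $\#g\le2K$. By density, every $g$ in the space has at most $2K=N-1$ sign changes in $(0,\pi/3)$.

Now take $g=f'$. It changes sign strictly between any two consecutive zeros of $f-c$. It also changes sign at any interior zero where $f-c$ does not. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:policy}]
A solution with $\alpha_N<\pi/3$ exists by Theorem \ref{th:main}(i) with $S=\emptyset$. Let $\alpha$ be any such solution. By a dimension count, there are $f\in V_N\setminus\{0\}$ and $c\in\R$ with $f(\alpha_i)=c$ for all $i$. By Lemma \ref{lem:cheb}, $f-c$ changes sign at each $\alpha_i$ and has no other zero in $[0,\pi/3]$. Since $f(0)=0$, we have $c\ne0$, and we normalize $c=1$. As $u_\alpha=-1$ on $(0,\alpha_1)$, it follows that $u_\alpha=\sgn(f-1)$ on $(0,\pi/3)$.

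Any competitor $u$ satisfies $\int_0^{\pi/3}f\,(u_\alpha-u)\,dt=0$. Therefore
\[
\int_0^{\pi/3}(u-u_\alpha)\,dt=\int_0^{\pi/3}(f-1)(u_\alpha-u)\,dt\ge0,
\]
with equality only if $u=u_\alpha$ a.e. So $u_\alpha$ is the unique minimizer, and in particular $\alpha$ is unique.

Up to nonzero factors in its rows and columns, the Jacobian matrix of \eqref{eq:PH} is $(\sin j\alpha_i)$. If it were singular, some nonzero $f\in V_N$ would vanish at the $N+1$ points $0,\alpha_1,\dots,\alpha_N$, contrary to Lemma \ref{lem:cheb}. Analyticity follows from the implicit function theorem and uniqueness.
\end{proof}

\subsection{Proof of Theorem \ref{th:min} - upper bounds}

The bound $M_2(N,m)\le2N+1$ follows from Theorem \ref{th:main}(i). For general $L$, let $N'\in\{N,N+1\}$ be odd. It is enough to meet \eqref{eq:target} for $N'$, so we use $\Delta$ and $U_\tau$ with $N'$ in place of $N$.

Let $v$ be the quarter-wave symmetric function given by
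\[
v(t)=-1+\sqrt3\,m\sin(t+\pi/6)\ \text{ on }(0,\pi/3),\qquad v=1\ \text{ on }(\pi/3,\pi/2).
\]
Since $\lambda\cos t=\sin(t+\pi/6)$, its error \eqref{eq:e} is zero, so $v$ satisfies \eqref{eq:target} for $N'$. On $(0,\pi/3)$ it is strictly increasing, with values in $(-1,1)$, and $v(0+)\le0$. It crosses the levels at $c\le L-2$ points. Away from these points, let $v^-<v<v^+$ be the two adjacent levels.

Define a quarter-wave symmetric function by $u_\tau=v^\pm$ where $U_\tau=\pm1$, and $u_\tau=1$ on $(\pi/3,\pi/2)$. We apply Lemma \ref{lem:degree} with $Tf=f$ and $e_\tau=u_\tau-v$. To check its hypothesis, let $U$ have at most $N'-1$ switches. Add points close to $\pi/3$ to obtain $N'-1$ points, and take $f\in V_{N'}$ of norm one vanishing at them. By Lemma \ref{lem:cheb}, these are exactly the sign changes of $f$ in $(0,\pi/3)$. Letting the added points tend to $\pi/3$, we obtain an $f$ with $Uf>0$ a.e. As $e_\tau U_\tau>0$ a.e., this also shows that $\Psi\ne0$ on $\partial\Delta$. So $\Psi$ has nonzero degree.

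To make all jumps unit steps, we redefine $u_\tau$, independently of $\tau$, on a few short intervals:
\begin{itemize}
\item within distance $\eta$ of each crossing point, it equals the level crossed;
\item on $(0,\eta)$, it descends step by step from the largest nonpositive level to $v^-(0+)$;
\item on $(\pi/3-\eta,\pi/3)$, it ascends step by step from $v^+(\pi/3-0)$ to $1$.
\end{itemize}
This changes $\Psi$ by $O(\eta)$ uniformly on $\Delta$, so for small $\eta$ the new map still has a zero. The corresponding $u_\tau$ is a signal, and it solves Problem \ref{pb:SHE}. Its number of switching angles is at most
\[
N'+2c+\Big(\frac{L-1}2+1\Big)+(L-1-c)\le N+\frac{5L-3}2 .
\]
Hence $M_L(N,m)\le2N+5L-2$. \qed

\section{Examples}\label{sec:examples}

\subsection{Harmonics up to $13$}
The simulations in \cite{BEO} use $\E_5=\{1,5,7,11,13\}$ and targets $a_1=b_1\in[-0.8,0.8]$. The amplitude is at most $0.8\sqrt2<2/\sqrt3$. By Theorem \ref{th:policy}, every nonzero target in this family is reached exactly by a translate of one bilevel waveform with $11$ switches per half-period, whose angles are analytic in the amplitude. This remains true up to $2/\sqrt3=1.1547\dots$, while Proposition \ref{prop:range} excludes all amplitudes above $1.173$.

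\subsection{Harmonics up to $31$}
The set $\E_{11}$ is used in \cite[Section 3]{BEO} to illustrate how fixed waveforms can have small, scattered solvable sets. For two levels, Theorem \ref{th:main} gives at least four branches with $11$ angles, each covering $(0,2/\sqrt3]$. Exactly eight patterns occur at $m=2/3$. No signal reaches an amplitude above $1.160$.

\begin{remark}
The bound $N-1$ in Theorem \ref{th:min}{\rm(i)} can be attained. Let $N=2$, and let $u=1$ on $(0,7\pi/15)$ and $u=-1$ on $(7\pi/15,\pi/2)$. Then
\[
b_5=\frac4{5\pi}\Big(1-2\cos\frac{7\pi}3\Big)=0,\qquad b_1=\frac4\pi\Big(1-2\cos\frac{7\pi}{15}\Big)=1.007\ldots<\frac2{\sqrt3}.
\]
\end{remark}

\section{Conclusions}\label{sec:concl}

For two-level three-phase SHE with $0<m\le2/\sqrt3$, the classical design rule is a theorem: $N$ angles control the first $N$ non-triplen harmonics. They do so along exponentially many branches, and no half-wave symmetric signal saves more than six switches per half-period. The following questions are not settled here.
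\begin{itemize}
\item[1.] \textbf{The exact number of solutions.} Theorem \ref{th:main}(ii) bounds the number of patterns, not the number of solutions. We have proved uniqueness only for the empty pattern and odd $N$, and we have not excluded turning points on the other branches. For odd $N$, does each of the $2^{\fl{(N+2)/4}}$ patterns carry exactly one solution for every $m\in(0,2/\sqrt3]$?
\item[2.] \textbf{The exact number of switches.} Theorem \ref{th:min} leaves a bounded gap for two levels and a gap of order $L$ in general.
\item[3.] \textbf{Multilevel equations.} For $L\ge3$, our construction uses $N+O(L)$ angles. It would be useful to know when exactly $N$ angles suffice.
\end{itemize}

\end{document}
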